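\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qEI}{\textit{q}\text{-EI}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Unbiasedness of the $q$-EI Gradient Estimator\\ by Pairwise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We consider the stochastic gradient estimator that \citet{wang} proposed for the multi-points expected improvement ($\qEI$), and give an elementary proof of their main theorem, which says that this estimator is unbiased. Earlier arguments construct an integrable bound on sample derivatives or difference quotients, and then invoke a theorem that passes a limit through an expectation. Our proof needs neither step. It bounds the error from freezing the best point of the batch by the sum of the errors from freezing the better point of each pair. The expectation of this sum is given by the classical one-point formula. It is differentiable and minimal at the current batch, so its gradient vanishes there, and the theorem follows. The proof covers singular covariance matrices. The same inequality shows that the gradient of the $\qEI$ is continuous, and is locally Lipschitz for twice continuously differentiable data.

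\section{Introduction}
We consider the problem of differentiating the expected maximum of finitely many correlated normal random variables. It arises in parallel Bayesian optimization, where a batch of $q$ points is chosen by maximizing the $\qEI$ \citep{ginsbourger}. For $q=1$ this criterion has a simple closed form \citep{jones}. For larger $q$, \citet{wang} simulate the improvement, differentiate the simulated value, and use the result in stochastic gradient ascent. Their main theorem (their Theorem~1) states that this sample gradient exists almost surely and has the correct expectation.

If the identity of the best point stayed fixed as the batch moved, the theorem would be linearity of expectation. The whole difficulty is to show that changes of the best point contribute nothing to first order.

\paragraph{Contributions}
We show that the closed form for $q=1$ already resolves this difficulty for every $q$. The best point can change only if some pair changes order, and the expected gain from such a change is an explicit differentiable function. The resulting proof consists of a scalar integral, an inequality between finitely many real numbers, and the fact that a gradient vanishes at an interior minimum. It cites no outside result and exchanges no limit with an integral.

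The inequality also bounds the remainder quantitatively. We use this to replace the longest argument in the appendix of \citet{wang}, the proof that $\nabla\qEI$ is continuous, by a short one that assumes one derivative fewer.

\paragraph{Related Work}
\citet{wang} prove that a maximum of continuously differentiable functions on an interval has countably many kinks, and then check the four hypotheses of Theorem~1.2 of \citet{glasserman}. \citet{wu}, \citet{astudillo} and \citet{daulton} treat other acquisition functions along similar lines.

The simplest earlier argument we know is the standard one from perturbation analysis, which combines an integrable Lipschitz constant with dominated convergence. \citet[Theorem~4 and Lemma~6]{krivulin} gives it for maxima. We take it as our benchmark in Section~\ref{sec:compare}. Another route goes through the subdifferential of an expected convex function \citep{bertsekas}, where the exchange of limits is part of the general theorem. For positive definite covariance matrices, \citet{marmin15,marmin16} differentiate a closed form of the $\qEI$ built from multivariate normal distribution functions. The second of these papers also freezes the event that a given point is best, to obtain a fast proxy for the gradient.

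Several of our ingredients are classical. The expected maximum of two normal variables appears in \citet{clark}. Freezing a maximizer is the usual device in envelope theorems \citep{benveniste,milgrom}, and squeezing between two differentiable functions is the sandwich lemma of \citet{clausen}. Our squeeze can also be read as a case of the folklore fact that two convex functions with a differentiable sum are each differentiable. The remark that ties have probability zero is Lemma~2 of \citet{wang}, which we reprove in one sentence. What we add is the choice of the sum of pairwise maxima as the comparison function, which we have not seen used for this purpose.

\paragraph{Outline}
Section~\ref{sec:problem} defines the $\qEI$ and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:compare} compares our proofs with earlier ones. The appendix proves both theorems in full.

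\section{Problem formulation and background}\label{sec:problem}

\subsection{Multi-points expected improvement}
Let $f$ be an objective to be minimized, with a Gaussian process posterior and best observed value $f^*$. At a batch $X=(x_1,\dots,x_q)$, the vector of values of $f$ is normal with mean $\mu(X)$ and covariance $\Sigma(X)=L(X)L(X)^\top$, where $L(X)$ is a Cholesky factor. The criterion is
\[
\qEI(X)=\E\Big[\big(f^*-\min_{1\le i\le q}f(x_i)\big)^+\Big].
\]

\subsection{Notation}
A single subscript on a matrix denotes a row. Following \citet{wang}, put $m_0=0$ and $C_0=0$, and put $m_i=f^*-\mu_i$ and $C_i=-L_i$ for $1\le i\le q$. With $Z$ standard normal in $\mathbb{R}^q$, define
\[
W_i(X)=m_i(X)+C_i(X)Z,\qquad h(X,Z)=\max_{0\le i\le q}W_i(X).
\]
Then $\qEI(X)=\E h(X,Z)$. The estimator $g(X,Z)$ is the gradient $\nabla h(X,Z)$ with respect to $X$ when this exists, and is $0$ otherwise.

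Our theorems do not use the special form of $m$ and $C$. These may be any maps from an open subset of a Euclidean space into $\mathbb{R}^{q+1}$ and $\mathbb{R}^{(q+1)\times q}$. In particular, some points of the batch may be held fixed, as in asynchronous optimization. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\|\cdot\|$ for the Euclidean norm.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Unbiasedness of the gradient estimator}

\begin{theorem}\label{thm:main}
Let $m$ and $C$ be differentiable at $X$, and let the rows of $C(X)$ be distinct. Then $h(\cdot,Z)$ is almost surely differentiable at $X$, the function $\E h(\cdot,Z)$ is differentiable at $X$, and
\[
\nabla\E h(X,Z)=\E\nabla h(X,Z).
\]
\end{theorem}

This contains Theorem~1 of \citet{wang}, which has the same condition on the rows and assumes continuous differentiability near $X$. No condition is placed on the rank of $C(X)$. The proof looks at two rows at a time, and needs only that their difference is nonzero.

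\subsection{Regularity of the gradient}

\begin{theorem}\label{thm:smooth}
Let $U$ be an open set on which the rows of $C$ are distinct. If $m$ and $C$ are continuously differentiable on $U$, then so is $\E h(\cdot,Z)$. If they are twice continuously differentiable, then $\nabla\E h(\cdot,Z)$ is locally Lipschitz on $U$.
\end{theorem}

A second derivative need not exist, even when $m$ and $C$ are affine. For a scalar parameter $x$, take $(W_0,W_1,W_2)=(0,\ x-Z_1,\ -2Z_1)$. Then $h=(-2Z_1)^++(x-|Z_1|)^+$. By Theorem~\ref{thm:main}, the derivative of $\E h$ is $P(|Z_1|<x)=(2\Phi(x)-1)^+$, which has a kink at $0$.

The following corollary collects the properties of the estimator that enter the convergence analysis of \citet{wang}, in terms of the posterior mean and covariance.

\begin{corollary}\label{cor}
Let $\mu$ and $\Sigma$ be continuously differentiable, with $\Sigma$ positive definite, on an open set containing a compact set $H$. Then $\E g(X,Z)=\nabla\qEI(X)$ on $H$, this gradient is continuous, and $\sup_{X\in H}\E\|g(X,Z)\|^2<\infty$.
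\end{corollary}

\begin{proof}
The Cholesky recursion uses only sums, products, square roots of positive numbers and division by positive numbers. Hence $L$ is continuously differentiable. Since $L$ is invertible, its rows are distinct and nonzero, so the rows of $C$ are distinct. Theorems~\ref{thm:main} and~\ref{thm:smooth} give the first two claims. The proof of Theorem~\ref{thm:main} shows that $g$ is almost surely one of the $\nabla W_i$. Therefore
\[
\E\|g\|^2\le\sum_i\E\|\nabla W_i\|^2=\sum_i\|\nabla m_i\|^2+\sum_{i,k}\|\nabla C_{ik}\|^2,
\]
and the right side is bounded on $H$.
\end{proof}

The convergence of projected stochastic gradient ascent and of its averages (their Theorem~2) is a separate statement, which also depends on the geometry of $H$ and of the stationary set. We neither use it nor reprove it.

\section{Comparison with earlier proofs}\label{sec:compare}

\subsection{Comparison on unbiasedness}
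The original proof, the benchmark and our proof all use the almost sure absence of ties to show that the sample gradient exists. They differ in how they treat the expectation.

\begin{center}
\small
\begin{tabular}{lccc}
\hline
 & Wang et al. & Benchmark & This paper\\
\hline
Countability of the kinks & needed & no & no\\
Dominating random variable & needed & needed & no\\
Theorem exchanging limit and $\E$ & Glasserman's & dominated convergence & none\\
Pairwise bound and one-point formula & no & no & needed\\
\hline
\end{tabular}
\end{center}

Our proof is much shorter than the original. The benchmark is also brief once dominated convergence is granted, and our gain over it lies in the tools required rather than in the number of lines. We remove the domination estimate and the convergence theorem, and use only linearity and monotonicity of expectation and elementary calculus. No exchange of limits is hidden in the one-point formula, which comes from an antiderivative. We do not assume unbiasedness for $q=1$, and we never compute the derivative of that formula. The price is that we use normality, which is part of the theorem, whereas the benchmark extends to other integrable noise without ties.

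\subsection{Comparison on regularity of $\nabla\qEI$}
To prove continuity of the gradient, \citet{wang} assume two continuous derivatives and a positive definite covariance. They condition on all but one coordinate, apply the exchange theorem again, and estimate derivatives of a multivariate normal density. Continuity alone can also be obtained by a second use of dominated convergence. The Lipschitz property cannot be obtained by averaging a pathwise Lipschitz bound, because the sample gradient jumps when the best point changes. In our approach both properties follow from the inequality already proved for Theorem~\ref{thm:main}.

\section{Conclusions}
We proved that the $\qEI$ gradient estimator is unbiased by comparing the batch with its pairs. As a function of $(m,C)$, the $\qEI$ has a first-order Taylor remainder lying between zero and a sum of remainders of one-point expected improvements. This gives unbiasedness and a locally Lipschitz gradient, for singular and nonsingular covariances alike.

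\section*{Appendix: proofs of the theorems}
Throughout, $X$ is fixed and $Y$ varies near $X$.

\begin{lemma}\label{lem}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] for a random index $J$ that does not depend on $Y$, the function $\E W_J(Y)$ is differentiable at $X$, with gradient $\E\nabla W_J(X)$;
\item[(b)] for $i\ne j$, the function $\E\max\{W_i(Y),W_j(Y)\}$ is differentiable at $X$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem}]
(a) $W_J$ is a finite linear combination of the deterministic functions $m_i$ and $C_{ik}$, with integrable coefficients $\mathbf 1\{J=i\}$ and $\mathbf 1\{J=i\}Z_k$. The expectation acts only on the coefficients and the gradient only on the functions.

(b) Put $a=m_i-m_j$ and $\sigma=\|C_i-C_j\|$, so that $\sigma>0$ near $X$. Since $W_i-W_j\sim\mathcal N(a,\sigma^2)$ and $t\phi(t)=-\phi'(t)$,
\begin{equation}\label{eq:pair}
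\E\max\{W_i,W_j\}=m_j+\int_{-a/\sigma}^{\infty}(a+\sigma t)\phi(t)\,dt
=m_j+a\,\Phi(a/\sigma)+\sigma\,\phi(a/\sigma).
\end{equation}
This is an infinitely differentiable function of $(m,C)$ wherever $C_i\ne C_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $i\neq j$ the difference $W_i(X)-W_j(X)$ is normal with positive variance, so almost surely the values $W_i(X)$ are distinct. Let $I$ be the index of the largest, and let $I_{ij}\in\{i,j\}$ be the index of the larger of $W_i(X)$ and $W_j(X)$. By continuity at $X$, we have $h(\cdot,Z)=W_I$ on a neighborhood of $X$ that depends on $Z$. Hence $\nabla h(X,Z)=\nabla W_I(X)$ almost surely.

For every $Y$,
\begin{equation}\label{eq:key}
0\le h(Y,Z)-W_I(Y)\le\sum_{i<j}\Big[\max\{W_i(Y),W_j(Y)\}-W_{I_{ij}}(Y)\Big].
\end{equation}
Indeed, every summand is nonnegative. If $I$ is a maximizer at $Y$, the middle expression is zero. Otherwise some $J\ne I$ is a maximizer, and the middle expression is the summand for the pair $\{I,J\}$.

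Let $r(Y)$ be the expectation of the sum. It is nonnegative, it is zero at $X$, and it is differentiable at $X$ by Lemma~\ref{lem}. Thus $\nabla r(X)=0$, that is, $r(Y)=o(\|Y-X\|)$. Taking expectations in \eqref{eq:key} gives
\[
\E h(Y,Z)=\E W_I(Y)+o(\|Y-X\|).
\]
By Lemma~\ref{lem}(a), the right side is differentiable at $X$ with gradient $\E\nabla W_I(X)=\E\nabla h(X,Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Take the coefficient array $A=(m,C)$ itself as the parameter. It ranges over the open set $\mathcal A$ on which the rows of $C$ are distinct. Put
\[
F(A)=\E\max_iW_i(A),\qquad S(A)=\sum_{i<j}\E\max\{W_i(A),W_j(A)\}.
\]
On $\mathcal A$, the function $F$ is differentiable by Theorem~\ref{thm:main}, and $S$ is infinitely differentiable by \eqref{eq:pair}. Since $\E h(X,Z)=F(m(X),C(X))$, both claims follow from the chain rule once we show that $\nabla F$ is locally Lipschitz.

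Around any point of $\mathcal A$, choose a closed ball of radius $3\delta>0$ inside $\mathcal A$. Let $K$ bound the operator norm of the Hessian of $S$ on this ball. For $A$ and $B$ in the ball, apply the preceding proof with $X=A$ and $Y=B$. The function $\E W_I(B)$ is linear in $B$, and has the same value and gradient as $F$ at $A$. The function $r$ differs from $S$ by a linear function, and vanishes at $A$ together with its gradient. So \eqref{eq:key} and Taylor's theorem give
\[
0\le\rho(A,B):=F(B)-F(A)-\langle\nabla F(A),B-A\rangle\le r(B)\le\tfrac K2\|B-A\|^2.
\]

We finish with a standard step from convex analysis. Let $A\neq B$ lie in the concentric ball of radius $\delta$, and let $\|V\|=\|B-A\|$. Then $B+V$ lies in the larger ball, and
\[
\langle\nabla F(B)-\nabla F(A),V\rangle=\rho(A,B+V)-\rho(A,B)-\rho(B,B+V)\le\rho(A,B+V)\le2K\|B-A\|^2.
\]
Maximizing over $V$ gives $\|\nabla F(B)-\nabla F(A)\|\le2K\|B-A\|$.
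\end{proof}

\end{document}
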